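# FedCCR: Certified Checkpoint Reuse for Model-Heterogeneous Federated Learning Beyond Sublinear Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (MH-FL), masks decide which part of a server model each client trains, so changing a mask changes the objective. The analysis of FedESO bounds the average squared gradient norm by $O(\sqrt{(1+V_T)/T})$, where $V_T$ sums the objective changes between consecutive rounds. This quantity gives no credit for returning to a familiar submodel. We propose FedCCR, a weight update that reuses checkpoints according to certified bounds on their loss. Given two-sided bounds on the objective changes, it attains $\widetilde O(\sqrt{\Lambda_T/T})$ with high probability, for arbitrary adaptive masks. The *thread variation* $\Lambda_T$ is the cost of the best split of the rounds into interleaved subsequences. It is always $O(1+V_T)$, and it can stay bounded when $V_T=\Theta(T)$ and no mask repeats. A companion bound holds under FedESO's one-sided assumption. If only the variation spent on first visits to masks is bounded, the rate is $\widetilde O(T^{-1/3})$. Both two-sided rates are optimal up to logarithmic factors among all randomized algorithms. We also replace the sufficient condition $V_T=o(T)$ by a condition that is necessary and sufficient.

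## 1 Introduction

MH-FL lets devices of unequal capacity train together by giving each one a submodel. The submodels may be fixed (Diao et al., 2020), rotated (Alam et al., 2022), or selected by importance (Wu et al., 2024). FedESO (Anonymous, 2027) learns the selection during training and measures stationarity for the submodels currently in use. Its main theorem gives the rate $O(\sqrt{(1+V_T)/T})$, which vanishes when the cumulative objective variation $V_T$ is sublinear.

Guarantees of this form also represent the state of the art for general time-varying nonconvex objectives. Guan et al. (2024) prove that online SGD has optimal dependence on function variation in their oracle model. Sarkar et al. (2026) give high-probability bounds with variation measured along the iterates, and Hallak (2026) uses a gradient-variation budget. All these budgets compare each round only with its predecessor. Two alternating masks can make them linear in $T$.

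MH-FL has a feature that these analyses leave unused: the server sees the masks before it sends the weights. It can therefore resume from an earlier model that suits them. Recurrence has been exploited for experts and convex losses (Bousquet and Warmuth, 2002; Assos et al., 2026). Closest in spirit, Srinivas and Blum (2024) make warm starts $O(k^4\ln^2k)$-competitive with $k$ moving trajectories. In their model, each instance is solved completely, at a cost bounded by the distance to its solution. Here a round supplies only a few noisy gradients of a nonconvex function.

We make three contributions. **Convergence under thread variation.** FedCCR competes with every split of the rounds into threads, without knowing the split, its size, or its variation. With a simple fallback, its guarantee is never worse in order than that of FedESO. **Matching lower bounds.** We construct hard instances by masking a single loss. They show that the thread rate and the first-visit exponent $1/3$ are optimal. **An exact condition for stationarity.** Worst-case asymptotic stationarity is achievable exactly when the packing numbers of the visited objectives grow sublinearly.

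## 2 Background and Motivation

### 2.1 Problem Formulation

There are $N$ clients and $T\ge2$ rounds. At the start of round $t\in\{0,\dots,T-1\}$, masks $M_t=\{M_t^{(i)}\}_{i\in[N]}$ are chosen by any rule depending on the past, such as FedESO's TopK rule. The server then chooses $w_t$, and each client computes $K$ stochastic gradients of its masked loss. The objective and the criterion are those of FedESO:

$$F_t(w)=\frac1N\sum_{i=1}^NF_i(w\odot M_t^{(i)}),\qquad \mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F_t(w_t)\|^2. \tag{1}$$

We write $L$ for the smoothness constant, $\Delta$ for a bound on $F_t(w_{\rm init})-F_{\inf}$, and $\sigma^2$ for the gradient variance. Put $\bar\sigma^2=\sigma^2/(NK)$.

**Pairwise bounds.** FedESO assumes $F_{t+1}-F_t\le\rho_t$ and sets $V_T=\sum_t\rho_t$. We use bounds between any two rounds:

$$F_t(w)-F_s(w)\le\rho(s,t)\qquad\text{for all } w \text{ and } s\le t. \tag{2}$$

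They are *two-sided* if they also bound $|F_t(w)-F_s(w)|$.

The numbers $\rho_t$ already supply such bounds. Draw an edge $M_u\to M_{u+1}$ of length $\rho_u$ for each $u<t$, and let $\rho(s,t)$ be the shortest-path distance from $M_s$ to $M_t$. If the $\rho_u$ are two-sided, use undirected edges. Any sharper information, such as a bound in terms of the Hamming distance between masks, can be used instead.

**Thread variation.** A *thread* $P$ is a set of rounds. For a tolerance $\tau\ge0$ and a partition $\mathcal P$ of the rounds into threads, define

$$V(P,\tau)=\max_{m\ge1,\ t_1<\dots<t_m\in P}\ \sum_{a=1}^{m-1}\big(\rho(t_a,t_{a+1})-\tau\big),\qquad \Lambda(\mathcal P,\tau)=\sum_{P\in\mathcal P}\big(\Delta+V(P,\tau)\big). \tag{3}$$

By the triangle inequality, $V(P,0)$ is the sum of $\rho$ over consecutive rounds of $P$. The tolerance follows the truncated variation of Łochowski (2011).

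The *thread variation* is $\Lambda_T=\min_{\mathcal P}\Lambda(\mathcal P,0)$. It is the analogue of the offline cost in the infinite server problem (Coester et al., 2017). If $S_T$ distinct masks occur, then using one thread, or one thread per mask, gives

$$\Lambda_T\le\min\{\Delta+V_T,\ S_T\Delta\}. \tag{4}$$

### 2.2 Motivation

A sharper analysis of small-step training cannot yield a bound in terms of $\Lambda_T$. Take the loss $x^2/2+(1+\sin x)\sin y$ and alternate between the masks $\{x\}$ and $\{x,y\}$. The first objective has gradient norm $|x|$. The second has a Lipschitz gradient whose norm is $1$ whenever $x=0$. No point is nearly stationary for both, so $\mathcal G_T$ stays away from zero for any method whose steps vanish. Yet $\Lambda_T\le2\Delta$.

Keeping one model per mask repairs this example, but fails when masks seldom repeat. Sharing models between similar masks raises three difficulties. The best partition depends on future masks. Copying a model duplicates its remaining suboptimality, which breaks the usual telescoping argument. Finally, one noisy round cannot tell whether a model has improved.

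## 3 FedCCR: Certified Checkpoint Reuse

**Overview.** FedCCR replaces the weight update and accepts any mask-selection rule. The server stores checkpoints with upper bounds on their losses. It starts each new unit of work, called a *job*, from the checkpoint whose bound is best for the current masks. A job collects gradients from similar rounds until it can certify a descent step.

For a confidence level $\delta\in(0,1/2]$, set

$$\ell=\Big\lceil\log_2\frac{KT}{\delta}\Big\rceil,\qquad \nu^2=\frac{\ell}{K}\Big(\frac{\sigma^2}{N}+L\Delta\,\mathbf 1\{K<\ell\}\Big),\qquad \beta=\frac{\nu^2}{LT}. \tag{5}$$

In particular, $\nu^2=\ell\bar\sigma^2$ when $K\ge\ell$.

### 3.1 Checkpoint Selection

The pool of checkpoints starts empty. An entry $(x,s,u)$ asserts that $F_s(x)-F_{\inf}\le u$.

Jobs are numbered $j=1,2,\dots$ in order of opening. Job $j$ has an opening round $t_j$, a point $x_j$, a certificate $u_j$, and a radius

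$$r_j=\min\{j\beta,\Delta\}. \tag{6}$$

With two-sided bounds, round $t$ *matches* job $j$ if $\rho(t_j,t)\le r_j$. With one-sided bounds, it matches if $M_t=M_{t_j}$.

Round $t$ is assigned to the oldest open job that it matches. If there is none, it is assigned to a new job $j$ with $t_j=t$ and

$$u_j=\min\Big\{\Delta,\ \min_{(x,s,u)\in\text{pool}}\big(u+\rho(s,t)\big)\Big\}. \tag{7}$$

The point $x_j$ is $w_{\rm init}$ if $u_j=\Delta$, and is a minimizing checkpoint otherwise. In every round assigned to job $j$, the server uses $w_t=x_j$.

### 3.2 Federated Certification of Descent

Each client computes its $K$ gradients at $w_t$. Averaging over clients gives $K$ *samples*, which join the job's stream. The stream is divided into successive stages with $n=1,2,4,\dots$, where a stage consists of $\ell$ consecutive groups of $n$ samples.

At the end of a stage, the server computes the $\ell$ group means. Around each it takes the smallest ball containing more than half of them, and it lets $\hat g$ be the mean whose ball is smallest. This is the robust estimator of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). Put

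$$e_j(n)=\frac{12\sigma}{\sqrt{Nn}}+9\sqrt{Lr_j}.$$

The job *closes* if

$$\|\hat g\|\ge4e_j(n)\qquad\text{and}\qquad \theta_j:=\frac{\|\hat g\|^2}{4L}\le u_j. \tag{8}$$

It then adds $(x_j-\hat g/L,\ t_j,\ u_j-\theta_j)$ to the pool and discards the remaining samples of the round. Sampling until the signal exceeds the error follows the norm test of Byrd et al. (2012).

### 3.3 Scheduled Radii and Resource Costs

Schedule (6) removes the need to know $\Lambda_T$: the more jobs the masks force open, the more rounds a later job accepts.

Clients evaluate only their current submodels and compute the same number of weight gradients as in FedESO. They upload one partial sum per group, which is $O(\ell\log(2K))$ vectors per round. The server stores the checkpoints. With two-sided bounds, there are $O(\sqrt{\Lambda_TT})$ of them with high probability (Appendix A.4).

## 4 Convergence Analysis

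We assume smoothness, bounded variance, and the pairwise bounds (2). Appendix A states these assumptions formally. No bound on client heterogeneity is needed. Throughout, $c$ and $C$ are universal positive constants. Let

$$\Phi(\Lambda)=\frac{L\Lambda}{T}+\sqrt{\frac{L\nu^2\Lambda}{T}},$$

and let $Q(\mathcal P)$ be the total number of mask changes between consecutive rounds of the same thread.

**Theorem 1 (Convergence under thread variation).** Under Assumptions 1–3, with probability at least $1-\delta$, FedCCR satisfies the following for all partitions $\mathcal P$ simultaneously.

(a) With one-sided bounds,

$$\mathcal G_T\le C\Big[\Phi\big(\Lambda(\mathcal P,0)\big)+\frac{\nu^2Q(\mathcal P)}{T}\Big]. \tag{9}$$

(b) With two-sided bounds, for all $\tau\ge0$,

$$\mathcal G_T\le C\Big[\Phi\big(\Lambda(\mathcal P,\tau)\big)+L\tau\Big]. \tag{10}$$

Part (b) gives $\mathcal G_T=\widetilde O(\sqrt{\Lambda_T/T})$. Explicitly, if the rounds split into $k$ threads of total variation $V$ and $K\ge\ell$, then

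$$\mathcal G_T\le C\left[\frac{L(k\Delta+V)}{T}+\sqrt{\frac{L\sigma^2\ell\,(k\Delta+V)}{NKT}}\right].$$

Moves between threads cost nothing, and the partition may be chosen after the run.

Part (a) uses FedESO's own variation assumption. If each mask change within a thread costs at least a fixed constant, its extra term is $\widetilde O(\Lambda(\mathcal P,0)/T)$ and does not affect the rate.

A fallback to minibatch SGD ensures that neither this term nor the logarithm makes the guarantee worse than the earlier one.

**Corollary 1 (Comparison with the consecutive-variation bound).** Suppose that $V_T$ is deterministic and known, as FedESO's step size requires. Let $\mathcal B_T$ be the infimum of the bracket in (9) or (10), whichever applies. With $\delta=T^{-3}$ and the fallback of Appendix B,

$$\mathbb E\,\mathcal G_T\le C\,\mathbb E\min\{\mathcal B_T,R_T\},\qquad R_T=\frac{L(\Delta+V_T)}{T}+\sqrt{\frac{L\bar\sigma^2(\Delta+V_T)}{T}}. \tag{11}$$

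The term $R_T$ is the standard online minibatch SGD rate, and it implies FedESO's $O(\sqrt{(1+V_T)/T})$. The improvement is the term $\mathcal B_T$.

Next we charge only for exploration. Let $W_T\le V_T$ be the sum of $\rho_t$ over the transitions that lead to a mask never used before.

**Corollary 2 (First-visit variation).** Suppose that the $\rho_t$ are two-sided and $\rho$ is the shortest-path bound of Section 2.1. With probability at least $1-\delta$,

$$\mathcal G_T\le C\left[\Phi(\Delta)+L\sqrt{\frac{\Delta W_T}{T}}+\Big(\frac{L^2\nu^2\Delta W_T}{T}\Big)^{1/3}\right]. \tag{12}$$

Thus bounded $W_T$ gives $\widetilde O(T^{-1/3})$, however often and in whatever order old masks return.

## 5 Optimality

### 5.1 Lower Bounds

In this section an algorithm may be randomized, may have unlimited memory, and may know a fixed mask sequence in advance. After choosing $w_t$, it may make its $NK$ gradient queries for that round adaptively, at arbitrary points. This class includes local SGD.

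**Theorem 2 (Lower bounds for masked objectives).** Fix $L,\Delta,\sigma>0$, positive integers $N,K,T,k$, and $V,W\ge0$. For every algorithm, each of the following holds on some instance that satisfies Assumptions 1–3 with two-sided bounds.

(a) The rounds split into at most $k$ threads of total variation at most $V$, and

$$\mathbb E\,\mathcal G_T\ge c\min\Big\{L\Delta,\ \bar\sigma^2,\ \sqrt{L\bar\sigma^2(k\Delta+V)/T}\Big\}.$$

(b) $W_T\le W$, and

$$\mathbb E\,\mathcal G_T\ge c\min\Big\{L\Delta,\ \bar\sigma^2,\ \big(L^2\bar\sigma^2\Delta W/T\big)^{1/3}\Big\}.$$

When $K\ge\ell$ and the last entry of the minimum is the smallest, these match the leading terms of Theorem 1(b) and Corollary 2 within factors $O(\ell^{1/2})$ and $O(\ell^{1/3})$. Part (b) also shows that no algorithm attains $\sqrt{(1+W_T)/T}$. Ignoring the cost of revisits changes the optimal exponent from $1/2$ to $1/3$.

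For the last result, fix a pseudometric $\rho$ on $\{0,1,\dots\}$. Let $\mathcal N_T(\tau)$ be the largest number of rounds before $T$ whose pairwise distances all exceed $\tau$. Let $\mathfrak M_T(\rho)$ be the minimax value of $\mathbb E\,\mathcal G_T$ over instances of any dimension that satisfy Assumptions 1–3 with two-sided bounds $\rho$.

**Theorem 3 (Exact condition for asymptotic stationarity).** For fixed $L,\Delta,\sigma,N,K$, we have $\mathfrak M_T(\rho)\to0$ if and only if $\mathcal N_T(\tau)=o(T)$ for every $\tau>0$.

### 5.2 Comparison with State-of-the-Art Guarantees

Table 1 compares worst-case guarantees. In its second row, all masks are distinct and $\rho(s,t)=|t-s|/T+\mathbf 1\{s\not\equiv t \pmod k\}$. This describes $k\ge2$ interleaved families that each drift slowly.

Table 1: Bounds on $\mathcal G_T$ under two-sided variation, omitting constants and logarithms.

| Mask sequence | FedESO; online SGD | One model per mask | FedCCR |
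|---|---|---|---|
| General | $\sqrt{(1+V_T)/T}$ | $\sqrt{S_T/T}$ | $\sqrt{\Lambda_T/T}$ |
| $k$ drifting families | $1$ | $1$ | $\sqrt{k/T}$ |
| $W_T=O(1)$, arbitrary revisits | $1$ | $1$ | $T^{-1/3}$ |

## 6 Conclusion

Dynamic submodel training does not require sublinear variation between consecutive rounds. Certified checkpoint reuse achieves a rate governed by the best split of the rounds into threads, and this rate is optimal up to a logarithmic factor.

These gains require a different weight update, additional server storage and uploads, and numerical bounds on the objective changes. The lower bounds use high-dimensional instances, and we have not evaluated FedCCR empirically. It remains open whether the logarithm and the extra term in (9) can be removed, and whether $\rho$ can be learned during training.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

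## A Appendix: Proof of Theorem 1

**Assumption 1 (Smoothness and initial gap).** Every $F_t$ is $L$-smooth, with $F_t\ge F_{\inf}$ and $F_t(w_{\rm init})\le F_{\inf}+\Delta$, where $L,\Delta>0$.

**Assumption 2 (Bounded variance).** Conditionally on the past, the $N$ client gradients of each local step are independent, are unbiased for the masked client losses, and have variance at most $\sigma^2$.

**Assumption 3 (Pairwise variation).** At the start of round $t$, the server knows numbers $\rho(s,t)\in[0,\infty]$, $s\le t$, that satisfy (2). They vanish when $M_s=M_t$, and $\rho(s,u)\le\rho(s,t)+\rho(t,u)$ for $s\le t\le u$.

Under FedESO's assumptions, both $F_0(w_{\rm init})-F_{\inf}+V_T$ and the largest initial gap over all masks are valid values of $\Delta$. The latter does not depend on $T$. Without independence across clients, our upper bounds hold with $\sigma^2$ in place of $\sigma^2/N$.

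A gradient step shows that any $L$-smooth $h$ satisfies $\|\nabla h\|^2\le2L(h-\inf h)$. Applying this to the $2L$-smooth function $F_t-F_s$ gives

$$\sup_w|F_t(w)-F_s(w)|\le r\quad\Longrightarrow\quad\sup_w\|\nabla F_t(w)-\nabla F_s(w)\|^2\le8Lr. \tag{13}$$

Write $\mu_j=\nabla F_{t_j}(x_j)$. Under either matching rule, each round $t$ assigned to job $j$ has $|F_t-F_{t_j}|\le r_j$.

### A.1 Validity of the Certificates

**Lemma 1.** With probability at least $1-\delta$, every completed stage of every job satisfies $\|\hat g-\mu_j\|\le e_j(n)$.

*Proof.* Order all samples in time. The job, stage, and group of a sample are determined before it is drawn. The noise sum of a group is therefore a sum of martingale differences. Conditionally on the history before the group begins, its second moment is at most $n\sigma^2/N$. For an unfinished group, count the missing terms as zero.

Call a group bad if its noise sum has norm greater than $4\sigma\sqrt{n/N}$. This has conditional probability at most $1/16$. The groups of a stage are filled successively, so at least half of them are bad with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. At most $KT$ stages begin. By a union bound, with probability at least $1-\delta$ every stage has a strict majority of good groups.

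By (13), the mean of a completed good group is within $a=4\sigma/\sqrt{Nn}+3\sqrt{Lr_j}$ of $\mu_j$. The ball of radius $2a$ around one good mean contains all good means. Hence the ball selected by the estimator has radius at most $2a$. It contains a majority, and so it contains a good mean. Thus $\|\hat g-\mu_j\|\le3a=e_j(n)$. □

The rest of this appendix works on the event of Lemma 1.

**Lemma 2.** Every pool entry is valid, and $0\le F_{t_j}(x_j)-F_{\inf}\le u_j\le\Delta$. If job $j$ closes, then $\theta_j\ge r_j$ and $\|\mu_j\|^2\le7L\theta_j$. If a stage with group size $n$ ends without closing it, then $\|\mu_j\|\le5e_j(n)$.

*Proof.* Use induction on time. Validity of the earlier entries, together with (2) and (7), gives the claim about $u_j$.

Suppose that $\|\hat g\|\ge4e_j(n)$. Then $\langle\mu_j,\hat g\rangle\ge\frac34\|\hat g\|^2$, so smoothness gives

$$F_{t_j}(x_j-\hat g/L)\le F_{t_j}(x_j)-\frac{\|\hat g\|^2}{4L}.$$

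The left side is at least $F_{\inf}$. Hence the second condition of (8) holds automatically, and the new entry is valid. Also $\theta_j\ge4e_j(n)^2/L\ge r_j$ and $\|\mu_j\|^2\le\frac{25}{16}\|\hat g\|^2\le7L\theta_j$.

If the job does not close, we must therefore have $\|\hat g\|<4e_j(n)$, and so $\|\mu_j\|\le5e_j(n)$. □

### A.2 The Cost of One Job

Call a job *instant* if it closes in its opening round. Define its charge to be $c_j=\theta_j$ if it is instant, and $c_j=r_j$ otherwise. By Lemma 2, $c_j\ge r_j$ always, and $c_j\le\theta_j$ for closed jobs.

Let $T_j$ be the number of rounds assigned to job $j$. We claim that

$$T_j\|\mu_j\|^2\le C\big(Lc_j+\nu^2+Lr_jT_j\big). \tag{14}$$

For an instant job this is Lemma 2. Any other job remains open after $T_j'\ge\max\{1,T_j-1\}\ge T_j/2$ of its rounds. There are two cases.

If $KT_j'<\ell$, then $K<\ell$ and $T_j<2\ell/K$. Since $\|\mu_j\|^2\le2L\Delta$, we get $T_j\|\mu_j\|^2\le4\nu^2$.

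Otherwise, let $n$ be the group size of the last stage completed within those $T_j'$ rounds. Completing the next stage takes $\ell(4n-1)$ samples in total, so $\ell(4n-1)>KT_j'$ and $n\ge KT_j/(8\ell)$. Lemma 2 gives

$$T_j\|\mu_j\|^2\le50\,T_j\Big(\frac{144\sigma^2}{Nn}+81Lr_j\Big)\le C(\nu^2+Lr_jT_j).$$

This proves (14).

By (13), every round of job $j$ has $\|\nabla F_t(w_t)\|^2\le2\|\mu_j\|^2+16Lr_j$. Summing over all $J$ jobs yields

$$\sum_t\|\nabla F_t(w_t)\|^2\le C\Big(L\sum_{j=1}^Jc_j+J\nu^2+LTr_J\Big). \tag{15}$$

### A.3 Telescoping Along Arbitrary Threads

The next lemma relates any two jobs, whether or not one descends from the other. This is why the algorithm does not need to know the partition.

**Lemma 3.** For all jobs $j<j'$,

$$c_j\le u_j-u_{j'}+\rho(t_j,t_{j'})+r_j\mathbf 1\{t_{j'}\text{ does not match }j\}. \tag{16}$$

*Proof.* If job $j$ closed before round $t_{j'}$, its entry is available in (7). Then $u_{j'}\le u_j-\theta_j+\rho(t_j,t_{j'})$, and $c_j\le\theta_j$ gives (16).

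Otherwise job $j$ is open at the start of round $t_{j'}$, so $c_j=r_j$. That round opened a new job, so it does not match $j$. The candidate that attained $u_j$ is still available, and the triangle inequality gives $u_{j'}\le u_j+\rho(t_j,t_{j'})$. Again (16) follows. □

Fix a partition $\mathcal P$. In each thread, list the jobs whose opening rounds belong to it, and sum (16) over consecutive pairs in this list. The last job satisfies $c_j\le u_j+\Delta$, because $\theta_j\le u_j$ and $r_j\le\Delta$. The first job satisfies $u_j\le\Delta$. The certificates telescope, so the charges of the thread total at most $2\Delta$ plus the distance and indicator terms.

With two-sided bounds, each indicator term is at most the corresponding distance. By (3), the distances in thread $P$ sum to at most $V(P,\tau)$ plus $\tau$ per job.

With one-sided bounds, the distances in thread $P$ sum to at most $V(P,0)$. A nonzero indicator requires a mask change in the thread between the two opening rounds. Hence at most $Q(\mathcal P)$ indicators are nonzero overall.

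Set $(\tau,Q)=(0,Q(\mathcal P))$ in case (a), and $Q=0$ in case (b). With $\Lambda=\Lambda(\mathcal P,\tau)$, both cases give

$$\sum_{j=1}^Jc_j\le2\Lambda+2J\tau+r_JQ. \tag{17}$$

### A.4 Bounding the Final Radius

Schedule (6) gives $r_j\ge(j/J)r_J$, so $\sum_jc_j\ge Jr_J/2$. If $r_J>0$, then (17) and $1/J\le\beta/r_J$ imply

$$r_J\le\frac{4\Lambda\beta}{r_J}+4\tau+2\beta Q.$$

Solving this inequality gives the following bound, which is trivial when $r_J=0$:

$$Lr_J\le2\sqrt{\frac{L\nu^2\Lambda}{T}}+4L\tau+\frac{2\nu^2Q}{T}. \tag{18}$$

If $r_J=\Delta$, then $F_t(w_t)-F_{\inf}\le u_j+r_j\le2\Delta$ in every round. Hence $\mathcal G_T\le4Lr_J$.

If $r_J<\Delta$, then $J\nu^2=LTr_J$. Since $J,Q\le T$, equations (15) and (17) give

$$\mathcal G_T\le C\Big(\frac{L\Lambda}{T}+L\tau+Lr_J\Big).$$

In both cases (18) completes the proof of Theorem 1. □

With two-sided bounds, (17) also gives $Jr_J\le4\Lambda_T$. For $\nu>0$ this means $J\le\max\{2\sqrt{L\Lambda_TT}/\nu,\ 4\Lambda_T/\Delta\}$. Since $\Lambda_T\le T\Delta$, this is the storage bound of Section 3.3.

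## B Appendix: Proofs of the Corollaries

**Proof of Corollary 1.** On the event of Lemma 1, the argument above applies to every prefix of the run, with $\beta$ and the normalization $1/T$ unchanged. Let $\mathcal B_t$ be the infimum of the relevant bracket over partitions of the first $t$ rounds, with $\mathcal B_0=0$. It is nondecreasing in $t$, and $\mathcal B_{t+1}$ is determined at the start of round $t$. We do not count the server's time for computing it.

At the first round $t$ with $\mathcal B_{t+1}>R_T$, restart from $w_{\rm init}$. From then on, run SGD on the average of each round's $NK$ gradients, with step size

$$\eta=\min\Big\{\frac1L,\sqrt{\frac{\Delta+V_T}{L\bar\sigma^2T}}\Big\}.$$

On the event of Lemma 1, the rounds before the switch contribute at most $C\min\{\mathcal B_T,R_T\}$ to $\mathcal G_T$.

Outside that event, (8) still limits each step to length $2\sqrt{\Delta/L}$. Before the switch we therefore have

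$$\|\nabla F_t(w_t)\|\le\sqrt{2L\Delta}+2t\sqrt{L\Delta}\le2T\sqrt{L\Delta}.$$

With $\delta=T^{-3}$, this event adds at most $4L\Delta/T$ in expectation, and $L\Delta/T\le\min\{\mathcal B_T,R_T\}$.

After the switch, smoothness gives

$$\mathbb E[F_t(w_{t+1})\mid\text{past}]\le F_t(w_t)-\frac\eta2\|\nabla F_t(w_t)\|^2+\frac{L\eta^2\bar\sigma^2}{2}.$$

Telescoping with $F_{t+1}\le F_t+\rho_t$ bounds the conditional expected contribution of these rounds by $2(\Delta+V_T)/(\eta T)+L\eta\bar\sigma^2\le3R_T$. A switch occurs only if $\mathcal B_T>R_T$, so (11) follows. □

**Proof of Corollary 2.** The first-visit transitions form a spanning tree of the visited masks with weight $W_T$. The tree path between $M_s$ and $M_t$ is present by round $t$, so its length bounds $\rho(s,t)$. If $W_T=0$, use one thread and $\tau=0$.

Otherwise, walk around the tree, traversing each edge twice, and cut the walk into pieces of length at most $\tau$. This divides the masks into at most $1+2W_T/\tau$ classes of tree diameter at most $\tau$. The rounds of each class form a thread with $V(P,\tau)=0$. Hence $\Lambda(\mathcal P,\tau)\le\Delta+2\Delta W_T/\tau$. Choose

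$$\tau=\max\Big\{\sqrt{\Delta W_T/T},\ \big(\nu^2\Delta W_T/(LT)\big)^{1/3}\Big\}.$$

Then $\Phi(\Delta W_T/\tau)\le2L\tau$. Equation (10) and subadditivity of $\Phi$ give (12). □

## C Appendix: Proof of Theorem 2

We use the idea of a chain whose links must be discovered in order (Carmon et al., 2020; Arjevani et al., 2023). The additional requirement here is that the objectives be uniformly close, while samples from different masks cannot be combined to discover a link.

**Proposition 1.** Let $r>0$, and let $n,b$ be positive integers with $nr\le\Delta$ and $b\le\bar\sigma^2/(256Lr)$. Suppose that a sequence of $T$ labels can be cut into at most $n$ consecutive phases, with each label occurring at most $b$ times per phase. For every algorithm there is an instance, with one mask per label, that satisfies Assumptions 1–3 with two-sided bounds $\rho(s,t)=r\mathbf 1\{M_s\ne M_t\}$ and has $\mathbb E\,\mathcal G_T\ge cLr$.

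### C.1 The Instance

Let $q$ be a large integer and $D=3nq$. There are shared blocks $x=(x_1,\dots,x_n)\in(\mathbb R^q)^n$ and a private block $y^a\in\mathbb R^D$ for each label $a$. Mask $a$ keeps $x$ and $y^a$. All clients have the same loss and mask. Adding unused coordinates meets any capacity constraint.

Draw the following hidden parameters independently.

- For each $j\in[n]$, the vector $v_j$ is $5$ times a uniformly random standard basis vector of $\mathbb R^q$.
- For each $(a,j)$, the vector $\phi_{a,j}\in\mathbb R^D$ consists of $nq$ independent triples $(\xi,\xi+2\pi/3,\xi+4\pi/3)$, with $\xi$ uniform on $[0,2\pi)$.

Define

$$\gamma_\phi(y)=\frac1D\sum_{l=1}^D\cos(\sqrt D\,y_l+\phi_l),\qquad p_\phi(y)=\|\nabla\gamma_\phi(y)\|^2=\frac1D\sum_{l=1}^D\sin^2(\sqrt D\,y_l+\phi_l).$$

Both functions have absolute value and gradient norm at most $1$, and Hessian norm at most $2$. The triples ensure $\gamma_\phi(0)=0$ and $p_\phi(0)=1/2$.

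Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth nondecreasing $\kappa:[0,\infty)\to[0,3]$ that is constant on $[0,1/2]$ and on $[3,\infty)$ and has slope $1$ on $[1,2]$. Let $\psi(z)=\sqrt{1+\|z\|^2}$ and $A=2+80\|\chi'\|_\infty$. Set

$$\alpha_j(x)=\frac\pi2\chi(\|x_j-v_j\|-1),\qquad \omega_j(x)=\sin^2\alpha_j\prod_{i<j}\cos^2\alpha_i,$$

$$E_{a,j}(x,y)=A\gamma_{\phi_{a,j}}(y)+\chi\big(3-8p_{\phi_{a,j}}(y)\big)\big(\psi(x_j-v_j)-\psi(x_j)\big),$$

$$U_a(x,y)=\sum_{j=1}^n\omega_j(x)E_{a,j}(x,y),\qquad G(x)=\sum_{j=1}^n\big[\psi(x_j)+B\kappa(\|x_j-v_j\|)\big].$$

The constant $B$ is chosen below. The normalized loss is $f=G(x)+\sum_aU_a(x,y^a)$. Since $U_a(x,0)=0$, applying mask $a$ gives exactly $H_a=G+U_a$.

### C.2 Smoothness and Large Gradients

We first bound the derivatives of the weights $\omega_j$ independently of $n$. Consider the unit vector

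$$z=\bigotimes_{i=1}^n(\cos\alpha_i,\sin\alpha_i),$$

whose coordinates are indexed by binary strings. Then $\omega_j=\|\Pi_jz\|^2$, where $\Pi_j$ projects onto the strings whose first $1$ is in position $j$. These projections are mutually orthogonal, so $\sum_j\omega_j\le1$.

The vectors $z$, $z_i=\partial_{\alpha_i}z$, and $z_{ii'}=\partial_{\alpha_i}\partial_{\alpha_{i'}}z$ for $i<i'$ are orthonormal. Along a line in a unit direction $h$, we have $|\dot\alpha_i|\le C\|h_i\|$ and $|\ddot\alpha_i|\le C\|h_i\|^2$. Moreover,

$$\dot z=\sum_i\dot\alpha_iz_i,\qquad \ddot z=\sum_i\ddot\alpha_iz_i-\|\dot\alpha\|^2z+2\sum_{i<i'}\dot\alpha_i\dot\alpha_{i'}z_{ii'}.$$

Hence $\|\dot z\|,\|\ddot z\|\le C$. By Cauchy–Schwarz,

$$\sum_j|\dot\omega_j|\le2\|\dot z\|\le C,\qquad\sum_j|\ddot\omega_j|\le2\|\dot z\|^2+2\|\ddot z\|\le C.$$

The function $\psi$ is $1$-Lipschitz and $1$-smooth, so $|\psi(x_j-v_j)-\psi(x_j)|\le5$. Each $E_{a,j}$ therefore has universally bounded value, gradient, and Hessian. By the product rule, these three quantities for $U_a$ are bounded by a universal constant $C_1$.

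Set $B=C_1+2$. Since $G$ is block separable, there is a universal $C_2$ with the following properties.

- Each $H_a$ is $C_2$-smooth.
- $H_a\ge n-C_1$ and $H_a(0)-(n-C_1)\le C_2n$.
- $|H_a-H_{a'}|\le C_2$ everywhere.
- The function $Y_{a,j}=A\gamma_{\phi_{a,j}}(y)\big(1-\sum_{i<j}\omega_i(x)\big)$ has gradient norm at most $C_2$.

**Lemma 4.** If $\|x_n-v_n\|>1$, then $\|\nabla H_a(x,y)\|\ge1/2$.

*Proof.* Let $j$ be the first index with $\|x_j-v_j\|>1$. If this distance is at most $2$, then $\|\nabla_{x_j}H_a\|\ge B-1-C_1=1$.

Otherwise $\omega_j=1$ and all other weights vanish. Each weight is at an endpoint of $[0,1]$, so its gradient is zero. Thus $\nabla U_a=\nabla E_{a,j}$.

If $p_{\phi_{a,j}}(y)>1/4$, then $\|\nabla_yH_a\|\ge A/2-40\|\chi'\|_\infty=1$. If $p_{\phi_{a,j}}(y)\le1/4$, the cutoff in $E_{a,j}$ equals $1$, and

$$\nabla_{x_j}H_a=\nabla\psi(x_j-v_j)+B\kappa'(\|x_j-v_j\|)\frac{x_j-v_j}{\|x_j-v_j\|}.$$

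Both terms are nonnegative multiples of $x_j-v_j$, and the first has norm at least $2/\sqrt5$. □

### C.3 Each Phase Reveals at Most One Link

Let the normalized oracle return $\nabla H_a$ plus independent Gaussian noise of variance $\sigma_0^2/(4nq)$ in each of the $4nq$ active coordinates, where $\sigma_0^2=C_2^2\sigma^2/(Lr)$. The hypothesis on $b$ becomes

$$bNK\le\frac{\sigma_0^2}{256C_2^2}. \tag{19}$$

The algorithm produces at most $I=T(NK+1)$ points, counting both its queries and the points $w_t$. Call a point produced in phase $j$ under mask $a$ *safe* if

$$\|x_i-v_i\|>3\ \text{ for all } i\ge j,\qquad\text{and}\qquad p_{\phi_{a,j}}(y^a)>3/8.$$

Near a safe point, $H_a$ differs by a constant from

$$H_a^{(j)}=\sum_{i=1}^n\psi(x_i)+\sum_{i<j}\big[B\kappa(\|x_i-v_i\|)+\omega_iE_{a,i}\big]+Y_{a,j}.$$

Consider a simulated run in which phase $j$ is answered using $H_a^{(j)}$. If all its points are safe, it coincides with the real run under the same seed and noise. We bound the probability of an unsafe point in the simulated run.

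*The first condition.* The answers through phase $j$ do not depend on $v_i$ for $i\ge j$. The closed balls of radius $3$ around the $q$ possible values of $v_i$ are disjoint, since $5\sqrt2>6$. So some point violates the first condition with probability at most $In/q$.

*The second condition.* Fix $(a,j)$, and let $\mathcal E$ be the event that a point of mask $a$ in phase $j$ violates it. Let $\mathbb P$ be the joint law of the hidden parameters, the seed, and the simulated run through phase $j$. Let $\mathbb P_0$ be the corresponding law when $Y_{a,j}$ is deleted from the answers for mask $a$ in phase $j$.

Under $\mathbb P_0$, all points are independent of $\phi_{a,j}$. For fixed $y$, the value $p_{\phi_{a,j}}(y)$ is an average of $nq$ independent $[0,1]$-valued variables with mean $1/2$. Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le Ie^{-nq/32}$.

The ratio $Z=d\mathbb P/d\mathbb P_0$ is a product of at most $bNK$ Gaussian likelihood ratios. Each has a mean shift of norm at most $C_2$, so its conditional second moment under $\mathbb P_0$ is at most $\exp(4nqC_2^2/\sigma_0^2)$. Successive conditioning and (19) give $\mathbb E_0Z^2\le e^{nq/64}$. Therefore

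$$\mathbb P(\mathcal E)\le\sqrt{\mathbb P_0(\mathcal E)\,\mathbb E_0Z^2}\le\sqrt I\,e^{-nq/128}.$$

At most $T$ pairs $(a,j)$ occur. For large $q$, all points are thus safe with probability at least $1/2$. On that event, Lemma 4 applies at every $w_t$.

Finally, give every client the loss $(r/C_2)f(\sqrt{L/r}\,w)$, rescale the oracle accordingly, and take $w_{\rm init}=0$. The masked objectives are $L$-smooth, have initial gap at most $nr\le\Delta$, and differ by at most $r$. The noise variance is $\sigma^2$. Averaging over the hidden parameters gives $\mathbb E\,\mathcal G_T\ge Lr/(8C_2^2)$, so some fixed choice of them gives the same bound. This proves Proposition 1. □

### C.4 Choosing the Mask Sequence

For $0<r\le\min\{\Delta,\bar\sigma^2/(256L)\}$, take

$$n=\Big\lfloor\frac\Delta r\Big\rfloor\ge\frac{\Delta}{2r},\qquad b=\Big\lfloor\frac{\bar\sigma^2}{256Lr}\Big\rfloor\ge\frac{\bar\sigma^2}{512Lr}.$$

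Cycling through $m$ labels satisfies Proposition 1 when $T\le mnb$. For this it suffices that

$$r^2\le\frac{m\Delta\bar\sigma^2}{1024LT}. \tag{20}$$

For part (a), consider two sequences. The first cycles through $k$ labels. It has $k$ threads of zero variation and is admissible under (20) with $m=k$. The second uses a new label every $b$ rounds. It forms a single phase and a single thread, whose variation is at most $rT/b$. This is at most $V$ when $r^2\le V\bar\sigma^2/(512LT)$. Taking the largest $r$ allowed by either sequence proves (a).

Part (b) is trivial for $W=0$. Otherwise, cycle through $m=1+\lfloor W/r\rfloor\ge W/r$ labels. Then $W_T\le(m-1)r\le W$, and (20) holds when $r^3\le W\Delta\bar\sigma^2/(1024LT)$. Taking the largest allowed $r$ proves (b). □

## D Appendix: Proof of Theorem 3

**Sufficiency.** We use one learner per ball, as in Hazan and Megiddo (2007). Fix $\tau>0$ and $0<\eta\le1/(2L)$. Assign each round to the earliest center within distance $\tau$, and make it a new center if there is none. There are at most $\mathcal N_T(\tau)$ centers. For each center, run minibatch SGD from $w_{\rm init}$ on its rounds.

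If round $t$ has center $s$, then (13) gives

$$\langle\nabla F_s(w),\nabla F_t(w)\rangle\ge\tfrac12\|\nabla F_t(w)\|^2-4L\tau.$$

The updated point $w^+$ therefore satisfies

$$\mathbb E[F_s(w^+)\mid\text{past}]\le F_s(w_t)-\frac\eta4\|\nabla F_t(w_t)\|^2+4\eta L\tau+\frac{L\eta^2\bar\sigma^2}{2}.$$

Telescoping for each center yields

$$\mathfrak M_T(\rho)\le\frac{4\Delta\,\mathcal N_T(\tau)}{\eta T}+16L\tau+2L\eta\bar\sigma^2.$$

Let $T\to\infty$, and then let $\tau,\eta\to0$.

**Necessity.** Fix $0<\tau\le\Delta$ and a set $\mathcal Z$ of $\mathcal N_T(\tau)$ rounds with pairwise distances greater than $\tau$. For $p\in\mathcal Z$, put $h_p(t)=\max\{0,\tau/2-\rho(p,t)\}$. At most one $h_p$ is positive at any round. We claim that

$$\sum_{p\in\mathcal Z}|h_p(s)-h_p(t)|\le\rho(s,t). \tag{21}$$

If at most one $p$ contributes, this holds because $h_p$ is $1$-Lipschitz. If $h_p(s)$ and $h_{p'}(t)$ are positive with $p\ne p'$, the sum equals $\tau-\rho(p,s)-\rho(p',t)$, which is less than $\rho(s,t)$ by the triangle inequality.

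Let $0=h_{p,0}<h_{p,1}<\dots$ list zero and the values of $h_p$ on the first $T$ rounds. The largest is $\tau/2$. For each $i\ge1$, create a coordinate $(p,i)$ with amplitude $a=h_{p,i}-h_{p,i-1}$ and loss

$$f_{p,i}(z)=\frac a2\Big[\cos\big(\sqrt{2L/a}\,z+\xi_{p,i}\big)-\cos\xi_{p,i}\Big],$$

where the $\xi_{p,i}$ are independent and uniform on $[0,2\pi)$. This function is $L$-smooth, vanishes at zero, and has absolute value at most $a$.

All clients use the sum of these losses, with exact gradients and $w_{\rm init}=0$. Mask $t$ keeps $(p,i)$ exactly when $h_p(t)\ge h_{p,i}$. It also keeps an unused coordinate of its own, so that all masks are distinct. The initial gap is at most $\tau/2$, and (21) gives $|F_s-F_t|\le\rho(s,t)$.

At the first round whose mask contains $(p,i)$, the point $w_t$ is independent of $\xi_{p,i}$. That coordinate then contributes $La/4$ to the expected squared gradient norm. The amplitudes for each $p$ sum to $\tau/2$, so

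$$\mathfrak M_T(\rho)\ge\frac{L\tau\,\mathcal N_T(\tau)}{8T}.$$

Thus $\mathfrak M_T(\rho)\to0$ forces $\mathcal N_T(\tau)=o(T)$ for every $\tau\in(0,\Delta]$. Since $\mathcal N_T$ is nonincreasing in $\tau$, the same holds for every $\tau>0$. □
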